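# Unbiased Estimators for Real-Time Functional Integrals with Bounded Localized Perturbations: The Critical Dimension

Claude

*Autonomous unpublished manuscript*

Transition amplitudes between Gaussian wave packets are considered for a free particle or a harmonic oscillator in $R^d$. The system is perturbed by a time-dependent potential that is measurable, bounded by a fixed constant, and supported in a fixed cube. For $1<p<\infty$, an unbiased estimator based on point values of the perturbation, with mean cost and $p$th moment bounded on this class, is shown to exist if and only if $p(d-2)<d$. In particular, bounded variance is attainable exactly for $d\le3$. If bias is allowed, the number of point values needed for mean error $\delta$ is $\delta^{-\max(2,d/2)+o(1)}$.

## 1. INTRODUCTION

Wagner [17, 18] showed that the Brownian bridge integral

$$E\exp\left(\int_0^1c(s,w(s))\,ds\right)\tag{1.1}$$

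can be estimated without systematic error from finitely many values of $c$, taken at random moments. No smoothness is needed in either variable. Suppose that $c=c_0+v$, where

$$c_0(y)=-a^2|y|^2/2,\qquad a\ge0,$$

and $v$ is bounded and measurable. Then the variance and the mean cost are finite in every dimension, with bounds that depend on $v$ only through $\sup|v|$ (cf. [18, Proposition 5.3]).

The integral (1.1) describes a quantum system in imaginary time. We ask whether estimators with these properties also exist in real time, that is, for the equation

$$\partial_su=i\left(\tfrac12\Delta+c_0+v\right)u.\tag{1.2}$$

Fix $b>0$ and a cube $Q\subset R^d$. Let $\mathcal V$ be the class of Borel functions $v:[0,1]\times R^d\to[-b,b]$ that vanish for $y\notin Q$. The quantity to be estimated is the amplitude

$$J(v):=(\varphi,U_v(1,0)\psi),\qquad v\in\mathcal V.\tag{1.3}$$

Here $U_v$ is the unitary propagator of (1.2), $\varphi$ and $\psi$ are fixed Gaussian densities, and $(f,g):=\int fg\,dy$.

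The answer depends on the dimension. For $d\le3$ we construct an unbiased estimator whose variance and mean number of arithmetic operations are bounded on $\mathcal V$. For $d\ge4$ there is no such estimator, even if the evaluation points are chosen adaptively and only evaluations of $v$ are counted. We also determine which moments can be bounded in each dimension.

Wagner's scheme has been developed further for diffusions [5, 10], and randomized truncation is now a general method of removing bias [16]. In real time there is no underlying path measure [8]. Exact probabilistic representations are known for analytic potentials [9], for Fourier transforms of finite measures [15], and for the spatially discretized equation [19]. The methods of [11, 14] treat time-sliced integrals. We know of no earlier unbiased finite-variance estimator for $\mathcal V$ in dimensions two and three, and of no earlier obstruction in higher dimensions.

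The closest ideas come from the *Forrelation* problem, in which the correlation between one Boolean function and the Fourier transform of another is to be estimated. Aaronson [1] observed that a double sum over random samples needs only about the square root of the number of function values. Bravyi et al. [7] made this sum fast by sampling affine subspaces. Aaronson and Ambainis [2] proved a nearly matching lower bound using Gaussian inputs (cf. also [4, 20]).

The Gaussian bounds of [2, 20] concern nearly uncorrelated variables. They do not apply directly to (1.3), where the difficult potentials are strongly correlated over whole time intervals. Moreover, one length scale does not decide the borderline cases, which include $d=4$, $p=2$. We therefore prove an information inequality that allows strong correlations and can be summed over scales.

Section 2 defines the estimator and states the results, and Section 3 gives examples. The proofs follow in Section 4. A version with finite mean arithmetic cost is constructed in Section 5. Section 6 discusses the scope of the results.

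## 2. REAL-TIME ESTIMATORS; BASIC IDEAS AND RESULTS

The construction has three ingredients:

— the moments of interaction are generated by a Poisson process, as in [18];

— each moment carries a cloud of points, and all paths through the clouds are summed, so that they can interfere (cf. [1, 14]);

— short time gaps, which require large clouds, are made rare by rejection (cf. [3] for a reweighting of gaps in the opposite direction).

An *estimator* uses a random element $\omega$, whose law does not depend on $v$, and evaluates $v$ at successive points. Each point, the decision to stop, and the output $\eta$ are measurable functions of $\omega$ and of the values already seen. The number of evaluations is denoted by $N$. The estimator is *unbiased* if $E|\eta|<\infty$ and $E\eta=J(v)$ for every $v\in\mathcal V$.

We put

$$\Psi_v(s):=U_v(s,0)\psi,\qquad\Phi_v(s):=U_v(1,s)^T\varphi .$$

The functions $\Psi:=\Psi_0$ and $\Phi:=\Phi_0$ are explicit complex Gaussians. They are continuous in $(s,y)$ and have no zeros. The unperturbed propagator $U(g)$ over a time $g$ has Mehler's kernel

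$$K_g(y,y')=(2\pi i\tau(g))^{-d/2}\exp\left(i\,\frac{(|y|^2+|y'|^2)\cos ag-2y\cdot y'}{2\tau(g)}\right),\tag{2.1}$$

with the usual phase convention when $ag>\pi$. Here $\tau(g):=\sin(ag)/a$, and $\tau(g):=g$ if $a=0$.

Let $\Sigma_m:=\{0<s_1<\dots<s_m<1\}$ and $g_l:=s_{l+1}-s_l$. Dyson's expansion reads

$$J(v)=J(0)+\sum_{m\ge1}i^m\int_{\Sigma_m}\left(\int_{Q^m}f_s(y)\,dy\right)ds,\tag{2.2}$$

$$f_s(y):=\Phi(s_m,y_m)\,\Psi(s_1,y_1)\prod_{l=1}^mv(s_l,y_l)\prod_{l=1}^{m-1}K_{g_l}(y_{l+1},y_l).$$

By unitarity, the inner integral has modulus at most $b^m\|\varphi\|_2\|\psi\|_2$.

The estimator has one parameter $\alpha\ge0$. Generate the points $s_1<\dots<s_m$ of a Poisson process of rate one on $[0,1]$. If $m=0$, put $\eta:=J(0)$. Otherwise let

$$G:=\prod_{l=1}^{m-1}|\tau(g_l)|\le1,\qquad n:=\lceil G^{-d/2}\rceil .$$

With probability $1-G^\alpha$, put $\eta:=J(0)$. With probability $G^\alpha$, put

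$$\eta:=J(0)+e\,i^mG^{-\alpha}\xi,\qquad\xi:=\int f_s\,d(\mu_1\otimes\dots\otimes\mu_m).\tag{2.3}$$

The clouds are

$$\mu_l:=\frac{|Q|}n\sum_{k=1}^n\delta_{y_{l,k}},\tag{2.4}$$

where the $y_{l,k}$ are independent and uniform in $Q$. Thus $\xi$ is a sum over $n^m$ paths that uses only $mn$ values of $v$.

**THEOREM 2.1.** *Let $1<p<\infty$ and $p(d-2)<d$. Then there is an $\alpha\ge0$ with*

$$d/2-1<\alpha<1/(p-1).\tag{2.5}$$

*For each such $\alpha$, the estimator* (2.3), (2.4) *is unbiased and satisfies*

$$\sup_{v\in\mathcal V}EN<\infty,\qquad\sup_{v\in\mathcal V}E|\eta|^p<\infty.\tag{2.6}$$

No other estimator achieves a larger range of $p$.

**THEOREM 2.2.** *Let $d\ge3$ and $p\ge d/(d-2)$. Then no unbiased estimator satisfies* (2.6). *In particular, an unbiased estimator with mean cost and variance bounded on $\mathcal V$ exists if and only if $d\le3$.*

The third theorem shows that allowing a systematic error does not improve the exponent of convergence. Let $\operatorname{cost}(\delta)$ be the infimum of $\sup_{\mathcal V}EN$ over all estimators, biased or not, with $\sup_{\mathcal V}E|\eta-J(v)|\le\delta$.

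**THEOREM 2.3.** *For $d\le3$, $\operatorname{cost}(\delta)$ is of exact order $\delta^{-2}$ as $\delta\to0$. For $d\ge4$, every $\kappa>0$, and small $\delta$,*

$$C^{-1}\max\left(\delta^{-2},\ \frac{\delta^{-d/2}}{\sqrt{\log(1/\delta)}}\right)\le\operatorname{cost}(\delta)\le C_\kappa\,\delta^{-d/2-\kappa}.$$

*The upper bounds are attained by empirical means of the unbiased estimator* (2.3).

## 3. EXAMPLES

EXAMPLE 1. The direct analogue of Wagner's estimator samples one chain $(s_l,y_l)$ and divides $i^mf_s(y)$ by its probability density. Whatever density is used, the mean absolute value of this quotient is

$$\sum_m\int_{\Sigma_m}\int_{Q^m}|f_s(y)|\,dy\,ds .$$

For $v=b1_Q$ and $d\ge2$, the term $m=2$ is infinite, because $\int_0^1g^{-d/2}dg=\infty$. So already in dimensions two and three, cancellation has to take place within each sample.

EXAMPLE 2. Let $d=3$, $a=0$, and $\alpha=3/4$. Our bounds for the mean cost and the second moment are then both integrals of $G^{-3/4}$. For $m=2$, a grid that resolves the oscillations of $K_g$ on $Q\times Q$ has about $g^{-3}$ points at each moment. The estimator uses only about $g^{-3/2}$. With resolving grids, the left side of (2.5) would become $d-1$, and $p=2$ would be reached only for $d=1$.

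EXAMPLE 3. For two particles in ordinary space we have $d=6$, with $Q$ a cube in configuration space. Exactly the moments of order $p<3/2$ can be bounded at bounded mean cost, and $\operatorname{cost}(\delta)=\delta^{-3+o(1)}$. For the same perturbations, the imaginary-time integral (1.1) costs $O(\delta^{-2})$.

## 4. PROOFS OF THE THEOREMS OF SECTION 2

Constants $C$ may change from line to line. They depend only on $d,a,b,Q,\varphi,\psi$ and the exponents involved.

We begin with the time integrals.

**LEMMA 4.1.** *For $\kappa<1$ and every $B>0$, we have $\sum_mB^m\int_{\Sigma_m}G^{-\kappa}ds<\infty$.*

*Proof.* The gaps sum to at most one. Hence, for every $\theta>0$,

$$\int_{\Sigma_m}G^{-\kappa}ds\le e^\theta\left(\int_0^1e^{-\theta g}|\tau(g)|^{-\kappa}dg\right)^{m-1}.$$

The zeros of $\tau$ are simple, so the last integral is finite. It is smaller than $1/B$ for large $\theta$. ∎

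For $P\subset\{1,\dots,m\}$, let $f^P$ be obtained from $f_s$ by integrating out the variables $y_l$, $l\notin P$.

**LEMMA 4.2.** *For all $P$ and $l$, and for fixed $q\ge1$,*

$$|f^\emptyset|\le C^m,\qquad\|f^{\{l\}}\|_q^q\le C^mn^{q-1},\qquad\|f^P\|_\infty\le C^mn.$$

*Proof.* By (2.1), $|f_s|\le C^mG^{-d/2}$, which gives the third bound.

The function $f^{\{l\}}$ is the product of $v(s_l,\cdot)$, of the wave

$$U(g_{l-1})v(s_{l-1})\cdots U(g_1)v(s_1)\Psi(s_1),$$

and of the corresponding wave propagated from $\Phi(s_m)$. By unitarity, both waves have $L^2$ norm at most $C^m$. Hence $\|f^{\{l\}}\|_1\le C^m$. This gives the first bound, and the second follows from $\|F\|_q^q\le\|F\|_\infty^{q-1}\|F\|_1$. ∎

*Proof of Theorem 2.1.* The condition $p(d-2)<d$ is equivalent to $d/2-1<1/(p-1)$, so $\alpha$ exists.

Fix the moments $s$. Clearly $E\xi=\int f_s$. Put $q:=\max(p,2)$, and let $\tilde\mu_l$ be $\mu_l$ minus Lebesgue measure on $Q$. Rosenthal's inequality gives

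$$E|\tilde\mu_lF|^q\le C\left(n^{-q/2}\|F\|_2^q+n^{1-q}\|F\|_q^q\right)\le Cn^{-q/2}\|F\|_q^q.\tag{4.1}$$

We use Hoeffding's decomposition

$$\xi=\sum_P\Big(\bigotimes_{l\in P}\tilde\mu_l\Big)f^P.$$

By Lemma 4.2 and the first inequality in (4.1), each term with $|P|\le1$ has $q$th absolute moment at most $C^m$. For $|P|\ge2$, we apply the second inequality to the independent clouds one after another. This bounds the moment by

$$C^mn^{-q|P|/2}\|f^P\|_q^q\le C^mn^{q-q|P|/2}\le C^m.$$

There are $2^m$ terms, so $E|\xi|^p\le C^m$.

The Poisson points have density $e^{-1}$ on $\Sigma_m$. Therefore

$$E|\eta-J(0)|^p\le\sum_mC^m\int_{\Sigma_m}G^{-\alpha(p-1)}ds,\qquad EN\le\sum_m2m\int_{\Sigma_m}G^{\alpha-d/2}ds.\tag{4.2}$$

Both sums are finite by (2.5) and Lemma 4.1. Fubini's theorem and (2.2) now give $E\eta=J(v)$. ∎

For the lower bounds we construct random perturbations from solutions of the free Schrödinger equation.

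By continuity, there are a box $D=[0,t_1)\times Q_1$ and a number $\vartheta$ of modulus one such that

$$\operatorname{Re}\big(\vartheta\,\Phi(z)\Psi(z')\big)\ge C^{-1},\qquad z,z'\in D.\tag{4.3}$$

Here $Q_1\subset Q$ is a cube and $t_1$ is a negative power of two. We write

$$J_1:=-\operatorname{Re}(\vartheta J),\qquad\eta_1:=-\operatorname{Re}(\vartheta\eta).$$

Suppose $d\ge3$. Let $L$ be a large integer and $\Lambda$ a nonempty subset of $\{L+1,\dots,2L\}$. Put $\nu:=|\Lambda|$ and $h_j:=2^{-j}$. Divide each edge of $D$ into $h_{2L}^{-(d+3)}$ equal parts. This produces $M$ cells, with $\log M\le CL$. The centre of the cell containing $z$ is denoted by $z^\sharp$, and $u^\sharp(z):=u(z^\sharp)$.

For complex $t\ne0$ with $\operatorname{Re}t\ge0$, let

$$\gamma_t(y):=(2\pi t)^{-d/2}e^{-|y|^2/(2t)}.$$

If $\zeta$ is centred normal with covariance $h^{-2}I$, where $0<h\le1$, then

$$R_h(g,y):=E\cos(\zeta\cdot y-|\zeta|^2g/2)=(2\pi h^2)^{d/2}\operatorname{Re}\gamma_{h^2+ig}(y).\tag{4.4}$$

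This is the covariance function of a stationary real Gaussian field of unit variance. Its Lipschitz constant is at most $Ch^{-2}$, and

$$|R_h(g,y)|\le(1+g^2/h^4)^{-d/4}.\tag{4.5}$$

For $j\in\Lambda$ and $h=h_j$, consider the pairs of time intervals

$$I_q:=[4qh,(4q+1)h),\qquad I_q':=I_q+2h,\qquad0\le q<t_1/(4h).$$

Given $\sigma_j\in[-1,1]$, define

$$X_j:=u_q\ \text{ on }I_q\times Q_1,\qquad X_j:=\sigma_ju_q+\sqrt{1-\sigma_j^2}\,u_q'\ \text{ on }I_q'\times Q_1,$$

and $X_j:=0$ elsewhere. The fields $u_q,u_q'$ are centred Gaussian with covariance $R_h$, and they are independent for all $j$ and $q$.

At the cell centres $z$, put

$$X_z:=\nu^{-1/2}\sum_{j\in\Lambda}X_j(z),\qquad Z_z:=X_z+\varepsilon_z,$$

with further independent standard normal variables $\varepsilon_z$. The random perturbation is

$$v:=\lambda1_D\sin Z^\sharp,\qquad0<\lambda\le b.\tag{4.6}$$

Every realization belongs to $\mathcal V$. Expectation for fixed $\sigma=(\sigma_j)$ is denoted by $E_\sigma$.

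The covariance matrix of $X$ is affine in $\sigma$. Let $\Gamma_j$ be its derivative in $\sigma_j$. Then $\Gamma_j(z,z')=R_{h_j}(z-z')/\nu$ if one of the two times lies in some $I_q$ and the other in $I_q'$, and $\Gamma_j(z,z')=0$ otherwise. By (4.5),

$$\Gamma_j(z,z)=0,\qquad|\Gamma_j(z,z')|\le\kappa_j:=h_j^{d/2}/\nu.\tag{4.7}$$

For smooth $F$ with bounded derivatives, the Gaussian interpolation formula states that

$$\partial_{\sigma_j}E_\sigma F(X)=\tfrac12\sum_{z,z'}\Gamma_j(z,z')\,E_\sigma\partial_z\partial_{z'}F(X).\tag{4.8}$$

The same formula holds for $Z$.

Although the entries of $\Gamma_j$ are of order $h_j^{d/2}/\nu$, their effect on the amplitude is of order $h_j/\nu$.

**LEMMA 4.3.** *There is a $\lambda\in(0,b]$ such that, for all large $L$ and all $\Lambda$, $\sigma$, and $j\in\Lambda$,*

$$C^{-1}h_j/\nu\le\partial_{\sigma_j}E_\sigma J_1(v)\le Ch_j/\nu.$$

*Proof.* Write $h=h_j$, and let $1_z$ be the indicator of the cell with centre $z$. By Duhamel's formula, $J(v)$ is a smooth function of $Z$ with bounded derivatives, and

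$$\partial_zJ=i\lambda\cos Z_z\int(\Phi_v(s),1_z(s)\Psi_v(s))\,ds.\tag{4.9}$$

If the cell $z$ is later than the cell $z'$, then

$$\partial_z\partial_{z'}J=-\lambda^2\cos Z_z\cos Z_{z'}\iint\big(1_z(s)\Phi_v(s),\,U_v(s,s')1_{z'}(s')\Psi_v(s')\big)\,ds'ds.$$

Consequently, (4.8) gives

$$\partial_{\sigma_j}E_\sigma J_1=\frac{\lambda^2}\nu\sum_q\int_{I_q'}\int_{I_q}\operatorname{Re}\big(\vartheta E_\sigma T(s,s')\big)\,ds'ds,\tag{4.10}$$

where

$$T(s,s'):=E'\big(Fu^\sharp(s),\,U_v(s,s')[F'u^\sharp(s')]\big),$$

$$F:=1_{Q_1}\Phi_v(s)\cos Z^\sharp(s),\qquad F':=1_{Q_1}\Psi_v(s')\cos Z^\sharp(s').$$

Here $u$ is an auxiliary independent field with covariance $R_h$, and $E'$ acts on $u$ alone. The functions $F,F'$ are bounded in $L^2$ and in $L^1$, and $g:=s-s'$ lies in $(h,3h)$.

We simplify $T$ in four steps. All error bounds are uniform in $Z$, $\lambda$, and $L$.

(a) Duhamel's formula gives $\|U_v(s,s')-U(g)\|\le3\lambda h$. Since $u$ has unit variance,

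$$E'\big(\|Fu^\sharp(s)\|_2\,\|F'u^\sharp(s')\|_2\big)\le\|F\|_2\|F'\|_2 .$$

Thus $U_v(s,s')$ may be replaced by $U(g)$ with error $O(h)$.

(b) The covariance of $u^\sharp$ differs from $R_h$ by $O(h^{d+1})$, while $|K_g|\le Ch^{-d/2}$. On $Q\times Q$, formula (2.1) gives $K_g(y,y')=\gamma_{ig}(y-y')(1+O(h))$. Also $|R_h\gamma_{ig}|\le C$ by (4.5). Hence

$$T=\iint R_h(g,y-y')\,\gamma_{ig}(y-y')\,F(y)F'(y')\,dy\,dy'+O(h).$$

(c) From (4.4) and the identity $\gamma_t\gamma_{t'}=(2\pi(t+t'))^{-d/2}\gamma_{tt'/(t+t')}$, we obtain

$$R_h(g,\cdot)\,\gamma_{ig}=\tfrac12\gamma_{g^2/h^2+ig}+\tfrac12\left(\frac{h^2}{h^2+2ig}\right)^{d/2}\gamma_{t_*},\qquad\frac1{t_*}=\frac1{h^2+ig}+\frac1{ig}.$$

Since $\operatorname{Re}t_*>0$, convolution with $\gamma_{t_*}$ is a contraction of $L^2$. The second summand therefore contributes $O(h^{d/2})$. In the first summand, $g^2/h^2\in(1,9)$, so $\gamma_{g^2/h^2+ig}=\gamma_{g^2/h^2}+O(h)$ on $Q-Q$.

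(d) The remaining kernel is bounded, and $\|\Phi_v(s)-\Phi(s)\|_2+\|\Psi_v(s')-\Psi(s')\|_2\le C\lambda$. With $z=(s,y)$ and $z'=(s',y')$, we arrive at

$$E_\sigma T=\tfrac12\iint_{Q_1^2}\gamma_{g^2/h^2}(y-y')\,E_\sigma\big[\cos Z^\sharp(z)\cos Z^\sharp(z')\big]\,\Phi(z)\Psi(z')\,dy\,dy'+O(\lambda+h).$$

For centred jointly normal $A,A'$ with variances at most two,

$$E\cos A\cos A'=e^{-(EA^2+EA'^2)/2}\cosh(EAA')\ge e^{-2}.$$

The kernel $\gamma_{g^2/h^2}$ is bounded below by a positive constant on $Q-Q$. By (4.3), we get $C^{-1}\le\operatorname{Re}(\vartheta E_\sigma T)\le C$ once $\lambda$ is fixed small enough and $L$ is large. The domain of integration in (4.10) has total area $t_1h/4$, and the assertion follows. ∎

From now on, $\lambda$ is fixed in this way, and the $\sigma_j$ are independent and uniform on $[-1,1]$. Expectations and norms without the index $\sigma$ refer to all the randomness. Integration by parts gives

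$$E[\sigma_jF(\sigma)]=\tfrac12E[(1-\sigma_j^2)\,\partial_{\sigma_j}F(\sigma)]\tag{4.11}$$

for continuously differentiable $F$. In particular, by Lemma 4.3,

$$E[\sigma_jJ_1(v)]\ge C^{-1}h_j/\nu.\tag{4.12}$$

Next we bound what an estimator can learn about $\sigma_j$. When applied to (4.6), it can be simulated by reading distinct coordinates $Z_{z_1},Z_{z_2},\dots$. In what follows, $N$ denotes the number of coordinates read. We add a dummy reading if necessary, so that $1\le N\le M$. This raises the cost by at most one.

After the estimator stops, let it read the remaining coordinates in a fixed order. Put

$$Y_j(k):=\sum_{i<l\le k}\Gamma_j(z_i,z_l)\,\varepsilon_{z_i}\varepsilon_{z_l},\qquad n_j:=\nu L^{-1/2}h_j^{-d/2}.$$

The first part of the next lemma follows the idea of van Trees' inequality (cf. [12]). The score is expressed through the independent noise alone, so the correlations of $X$ do not enter.

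**LEMMA 4.4.** (i) *Let $H$ be a real function of $\omega$ and the first $N$ values read, with $E|H|^p<\infty$ for some $p>1$. Then*

$$E[\sigma_jH]=\tfrac12E[(1-\sigma_j^2)\,Y_j(N)\,H].$$

(ii) *For fixed $r\ge1$ and all integers $k\ge1$,*

$$\|Y_j(N\wedge k)\|_r\le C\,\|N\wedge k\|_r/n_j.$$

*Proof.* Let $\mathcal F_k$ be generated by $\sigma,X,\omega,\varepsilon_{z_1},\dots,\varepsilon_{z_k}$. The index $z_k$ is $\mathcal F_{k-1}$-measurable and has not been used before. Hence $\varepsilon_{z_k}$ is standard normal and independent of $\mathcal F_{k-1}$. It follows that $Y_j$ is a martingale. Moreover, $N$ is a stopping time, and $Y_j(M)=\frac12\varepsilon^T\Gamma_j\varepsilon$.

(i) Let $\rho$ be the standard normal density on $R^M$. Given $\sigma$, the density of $Z$ is $E_\sigma\rho(\cdot-X)$. For $z\ne z'$ we have $\partial_z\partial_{z'}\rho(\varepsilon)=\varepsilon_z\varepsilon_{z'}\rho(\varepsilon)$. For bounded $H$, formulas (4.7), (4.8) and optional stopping thus give

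$$\partial_{\sigma_j}E_\sigma H=E_\sigma[HY_j(M)]=E_\sigma[HY_j(N)].$$

Now apply (4.11). The general case follows by truncation, since $Y_j(N)$ has all moments.

(ii) Put

$$S_l(z):=\sum_{i\le l}\Gamma_j(z,z_i)\varepsilon_{z_i},\qquad\Theta:=\max_{z,\ 1\le l\le M}\frac{|S_l(z)|}{\kappa_j\sqrt l}.$$

By (4.7) and successive conditioning, $E\exp(\theta S_l(z))\le\exp(\theta^2\kappa_j^2l/2)$ for real $\theta$. Hence $P(\Theta>x)\le2M^2e^{-x^2/2}$. We can therefore choose $x_0=C\sqrt L$ with

$$M^rE[\Theta^r;\Theta>x_0]\le1 .$$

We have $Y_j(k)=\sum_{l\le k}S_{l-1}(z_l)\varepsilon_{z_l}$. Regard the $\varepsilon_{z_l}$ as increments of a Brownian motion. For $N':=N\wedge k$, the Burkholder–Davis–Gundy inequality yields

$$E|Y_j(N')|^r\le CE\Big(\sum_{l\le N'}S_{l-1}(z_l)^2\Big)^{r/2}\le C\kappa_j^rE(\Theta N')^r\le C\kappa_j^r\big(x_0^rE(N')^r+1\big).$$

Since $N'\ge1$ and $\kappa_j\sqrt L=1/n_j$, this proves (ii). ∎

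*Proof of Theorem 2.2.* It suffices to treat $p=d/(d-2)$, whose conjugate exponent is $r=d/2>1$. Suppose that an unbiased estimator satisfies (2.6). Apply it to (4.6) with $\Lambda=\{L+1,\dots,2L\}$. Then $\|\eta_1\|_p$ and $EN$ are bounded independently of $L$, and

$$n_j^{1/r}=L^{1/d}2^j.$$

We use (4.12), unbiasedness, and Lemma 4.4(i) with $H=\eta_11_{\{N\le n_j\}}$. This gives

$$\frac{h_j}{CL}\le E[\sigma_j\eta_1]\le E\Big[|\eta_1|\big(1_{\{N>n_j\}}+|Y_j(N)|1_{\{N\le n_j\}}\big)\Big].$$

Multiply by $n_j^{1/r}$ and sum over the $L$ scales. By Hölder's inequality,

$$L^{1/d}\le C\|\eta_1\|_p\,(\|V_1\|_r+\|V_2\|_r),\tag{4.13}$$

where

$$V_1:=\sum_{j:\,n_j<N}n_j^{1/r},\qquad V_2:=\sum_{j:\,n_j\ge N}n_j^{1/r}|Y_j(N)|.$$

The first sum is geometric, so $V_1\le2N^{1/r}$.

On the event $\{2^{l-1}<N\le2^l\}$, $l\ge0$, we have

$$V_2\le\sum_{j:\,n_j>2^{l-1}}n_j^{1/r}|Y_j(N\wedge2^l)|.$$

By Lemma 4.4(ii), the right side has $L^r$ norm at most $C2^{l(1/r-1)}\|N\wedge2^l\|_r$. Therefore

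$$EV_2^r\le CE\sum_{l\ge0}2^{l(1-r)}(N\wedge2^l)^r\le CEN.$$

In the last step, the ranges $2^l\le N$ and $2^l>N$ both give geometric series.

Now (4.13) becomes

$$L^{1/d}\le C\|\eta_1\|_p(EN)^{2/d},$$

which is false for large $L$. The last assertion of the theorem follows on combining this with Theorem 2.1, since $J$ is bounded on $\mathcal V$. ∎

*Proof of Theorem 2.3.* For $1<p\le2$, the von Bahr–Esseen inequality bounds the $L^p$ error of the mean of $k$ independent copies of $\eta$ by $Ck^{1/p-1}\|\eta\|_p$. We take $p=2$ if $d\le3$, and $p$ slightly below $d/(d-2)$ if $d\ge4$. Theorem 2.1 then gives the upper bounds.

For the lower bound with exponent $d/2$, take $\Lambda=\{j\}$ with $j=L+1$, and put $h=h_j$. We first show that

$$\operatorname{Var}J_1(v)\le Ch^2.\tag{4.14}$$

The Gaussian Poincaré inequality states that

$$\operatorname{Var}_\sigma J_1\le E_\sigma\sum_{z,z'}\operatorname{Cov}_\sigma(Z_z,Z_{z'})\,\partial_zJ_1\,\partial_{z'}J_1.$$

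The cells form time layers of thickness $\ell\le h^2$. By (4.9) and unitarity, the sum of $|\partial_zJ_1|$ over one layer is at most $C\ell$. By (4.5), covariances between layers at distance $g$ have modulus at most $2(1+g^2/h^4)^{-d/4}$. Since $d>2$,

$$\operatorname{Var}_\sigma J_1\le C\ell\sum_{k\in\mathbb Z}(1+k^2\ell^2/h^4)^{-d/4}\le Ch^2.$$

By Lemma 4.3, $E_\sigma J_1$ varies by $O(h)$ as $\sigma$ varies. This proves (4.14).

Consider an estimator with mean error at most $\delta$. Let $H$ be the point of $[-Bh,Bh]$ nearest to $\eta_1-EJ_1(v)$. By (4.14),

$$E|H-(J_1-EJ_1)|\le\delta+Ch/B.$$

In view of (4.12), we can fix $B$ and $c_1>0$ such that $E[\sigma_jH]\ge c_1h$ whenever $\delta\le c_1h$. On the other hand, Lemma 4.4 with $r=1$ gives, for every integer $k\ge1$,

$$E[\sigma_jH]\le Bh\big(P(N>k)+Ck/n_j\big).$$

Let $k$ be the integer part of a sufficiently small fixed multiple of $n_j$. Then $P(N>k)\ge C^{-1}$, and hence

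$$EN\ge C^{-1}L^{-1/2}h^{-d/2}.$$

It remains to choose the largest $L$ with $\delta\le c_1h$.

The bound $C^{-1}\delta^{-2}$ holds for every $d$, by the classical reduction to testing a coin. For $\chi:[0,1]\to[-1,1]$, put $v_\chi:=b\chi(s)1_D$. For constant $\chi=\theta$, the derivative of $J(v_\theta)$ at zero is $ib\int_D\Phi\Psi$, which is nonzero by (4.3). Thus $|J(v_\theta)-J(0)|\ge20\delta$ for some $0<\theta\le C\delta$.

Now let $\chi$ take independent values $\pm1$ on the intervals of a fine uniform partition, with common mean either $0$ or $\theta$. As the partition is refined, $\chi$ converges weakly to its mean, in probability. By (2.2) and the bound following it, $J(v_\chi)$ is weakly continuous in $\chi$.

For a fine enough partition, an estimator with mean error $\delta$ therefore distinguishes the two means with error probabilities at most $1/8$. Each new sign read contributes at most $C\theta^2$ to the relative entropy of the observations. Hence $\sup_{\mathcal V}EN\ge C^{-1}\theta^{-2}$. ∎

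## 5. FURTHER RESULTS; THE ARITHMETIC COST

Direct evaluation of $\xi$ by matrix–vector products takes about $mn^2$ operations. For $d=2,3$ and $\alpha<1$, this number has infinite mean. We remove this defect by replacing the clouds (2.4) with random lattices, chosen so that each product is a convolution.

The lattices play the role of the affine subspaces in [7]. Random deformation and shifting of a lattice rule is used in [13], and the reduction to a convolution is Bluestein's [6].

Let $W_1,\dots,W_m$ be uniform in the set of symmetric $d\times d$ matrices at Hilbert–Schmidt distance at most $1/2$ from $I$. Let $\theta_1,\dots,\theta_m$ be uniform in $[0,1)^d$. All these variables are independent. Starting from $B_0:=I$, define

$$A_l:=n^{-1/d}B_{l-1}^{-T}W_l^{-1},\qquad B_l:=(\det A_l)^{-1/d}A_l,$$

$$\mu_l:=\det A_l\sum_{k\in\mathbb Z^d}\delta_{A_l(k+\theta_l)}.\tag{5.1}$$

Only the points in $Q$ contribute to $\xi$. We count arithmetic operations, elementary functions, and uniform random numbers at unit cost.

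**PROPOSITION 5.1.** *Let $1<p\le2$, and let $\alpha\ge0$ satisfy* (2.5). *Then the estimator* (2.3), (5.1) *is unbiased and satisfies* (2.6). *Its mean number of operations is bounded on $\mathcal V$.*

*Proof.* Fix $s$ and the matrices. As a function of $(\theta_l)$, the variable $\xi$ is periodic. Its Fourier coefficients are

$$\hat f_s(A_1^{-T}k_1,\dots,A_m^{-T}k_m),\qquad\hat f(\zeta):=\int e^{-2\pi i\zeta\cdot y}f(y)\,dy .$$

In particular, $E\xi=\int f_s$. We apply Parseval's identity and group the terms by $P=\{l:k_l\ne0\}$:

$$E|\xi|^2=\sum_PE\sum_{k_l\ne0,\ l\in P}\big|\widehat{f^P}\big((A_l^{-T}k_l)_{l\in P}\big)\big|^2.\tag{5.2}$$

The first column of $W_l$ has a bounded density, and the law of $W_l$ is invariant under orthogonal conjugation. Hence, for $k\ne0$, the vector $W_lk$ has a density bounded by $C|k|^{-d}$ and supported in $\{|\zeta-k|\le|k|/2\}$.

At a given point $\zeta$, only those $k$ with $\frac23|\zeta|\le|k|\le2|\zeta|$ contribute. So the sum of these densities is bounded. Since $A_l^{-T}=n^{1/d}B_{l-1}W_l$ and $\det B_{l-1}=1$, we obtain

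$$E\Big[\sum_{k\ne0}F(A_l^{-T}k)\ \Big|\ W_1,\dots,W_{l-1}\Big]\le\frac Cn\int F,\qquad F\ge0.$$

Apply this in (5.2) to the indices of $P$ in decreasing order. Plancherel's theorem and Lemma 4.2 give

$$E|\xi|^2\le\sum_P(C/n)^{|P|}\|f^P\|_2^2\le C^m.$$

The moment bound in (4.2) and unbiasedness follow as before.

It remains to count operations. The condition number of $A_l$ is at most $3^l$, and $\det A_l$ is of order $1/n$. Thus the indices $k$ with $A_l(k+\theta_l)\in Q$ lie in an explicit cube containing at most $C^mn$ integer points.

The matrix $S:=A_l^TA_{l+1}$ is a multiple of $W_{l+1}^{-1}$, and is therefore symmetric. Write $y=A_lx$ and $y'=A_{l+1}x'$, where $x=k+\theta_l$ and $x'=k'+\theta_{l+1}$. Then

$$2y\cdot y'=x^TSx+x'^TSx'-(x-x')^TS(x-x').$$

By (2.1), $K_{g_l}(y',y)$ is consequently a product of a function of $k$, a function of $k'$, and a function of $k-k'$. The passage from one cloud to the next is thus a discrete convolution between two multiplications.

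The fast Fourier transform now evaluates $\xi$ exactly in $C^mn\log(2n)$ operations. Since $\alpha>d/2-1$, we have $G^\alpha n\log(2n)\le CG^{-\kappa}$ for some $\kappa<1$. Lemma 4.1 completes the proof. ∎

## 6. COMMENTS AND OUTLOOK

The threshold has a simple interpretation. Two interactions separated by a time of order $h$ can contribute an amount of order $h$ to the amplitude. Determining the sign of this contribution takes about $h^{-d/2}$ values of the potential. If this work is done with probability $q$, it adds about $qh^{-d/2}$ to the mean cost and $h^pq^{1-p}$ to the $p$th moment. Both quantities can be made summable over dyadic $h$ exactly when $p(d-2)<d$.

Theorem 2.2 concerns bounds that are uniform on $\mathcal V$, like those available in imaginary time. It holds for arbitrarily small $b$ and $Q$. It does not exclude an estimator whose cost and variance are finite for each $v$ but unbounded on the class.

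The lower bounds use rapid oscillation of the perturbation in both time and space. Time-independent or uniformly smooth perturbations may have a different threshold. The upper bounds use the localization in $Q$, and they do not cover perturbations that are merely bounded on all of $R^d$.

Our variance bounds grow rapidly with $b$ and $|Q|$, and we make no claim about efficiency for strong perturbations or long times. Variance reduction for the estimator (2.3), (5.1) remains to be studied. So does the exact order of $\operatorname{cost}(\delta)$ for $d\ge4$.
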